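# Optimal Data-Sparsity Trade-offs in the Estimation of Non-Parametric Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic methods for estimating a non-parametric choice model absorb a batch of observations and add one ranking in each iteration. We ask how many observations one ranking is worth. Suppose that there are $n$ items, that $K$ choices are observed on $m$ random assortments of size at most $s$, and that the estimate may use $T$ rankings. We show that the minimax total variation error on a new assortment is of order

$$\sqrt{n/m}+(ns/K)^{1/4}+\sqrt{s/T},$$

with no logarithmic factors, down to errors polynomially small in $n$. Hence at accuracy $\epsilon$ the critical batch size is $n/\epsilon^2$, whatever the assortment size. Our estimator uses only the usual optimization subproblem over rankings. We also show that a good fit is not enough: for every constant $a$, a model can match the true choice probabilities exactly on $n(\ln s)^a$ random assortments and still have constant error.

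## 1 Introduction

A non-parametric choice model is a probability distribution over rankings of $n$ items. Each consumer draws a ranking and picks the best item on offer. A firm that estimates such a model has to decide how many assortments to display, how many choices to record, and how many rankings to keep. The last number matters because every later use of the model becomes more expensive as its support grows.

Ho-Nguyen and Kılınç-Karzan [15] tie these decisions together. Their algorithms add at most one ranking per iteration while the data keep changing, and in their experiments each iteration brings $\kappa$ new observations. They find that more training assortments reduce the error on unseen ones, and that larger batches give sparser models, with rapidly diminishing returns. Their theorems bound the optimization error on a fixed list of assortments, so they do not say where these returns should end. This suggests our question: *how many observations, and how many assortments, should be collected for each ranking in the model?*

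**Related literature.** Farias et al. [13], van Ryzin and Vulcano [23], Bertsimas and Mišić [4] and Chierichetti et al. [9] fit distributions over rankings to given data. Kalai [16] shows that the choices of a single ranking can be learned from a number of examples linear in $n$. Aouad and Désir [2] give generalization bounds for a neural parametrization of random utility models. Fourth-root rates are familiar in the estimation of mixtures with bounded densities [17, 20], but these general bounds do not identify the dependence on $n$, $s$ and $m$.

The closest results concern representation. Farias et al. [13] sparsify a model by sampling from it. Chierichetti et al. [10] show in this way that $O(\epsilon^{-2}\min\{n,s\ln n\})$ rankings approximate any model on all assortments of size at most $s$. They also prove that $\Omega(n^2)$ bits are needed when $s=n$. Chierichetti et al. [8] obtain the lower bound $\Omega(n^2/\epsilon^2)$ bits for $\epsilon>n^{-1/2}$. These bounds are stated for a known model and its worst assortment. To our knowledge, the minimax rate of estimation under a general distribution of assortments has not been determined before, even up to logarithms.

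Our estimator uses the random playout method of Rakhlin et al. [21]. Perturbed leaders with i.i.d. or smoothed contexts are studied further in [5, 7, 14]. Daniely et al. [12] show that empirical risk minimizers can be suboptimal in multiclass classification. Our last result exhibits a related phenomenon for choice probabilities.

**Our contributions.** We determine the minimax error up to constant factors, jointly in all five parameters (Theorems 3.1 and 4.1). For error $\epsilon$, the following amounts are each necessary, and together they are sufficient:

$$m\asymp \frac{n}{\epsilon^2}\ \text{ assortments},\qquad K\asymp\frac{ns}{\epsilon^4}\ \text{ observations},\qquad T\asymp\frac{s}{\epsilon^2}\ \text{ rankings}.$$

Necessity holds for every $s\ge3$ when $\epsilon\gtrsim n^{-1/2}$. It extends to any fixed inverse power of $n$ once $s$ exceeds a corresponding constant.

When each consumer sees an independent assortment, the Frank-Wolfe (F-W) algorithm on a shifted likelihood is optimal for every batch size $\kappa$. The number of iterations needed is of order $(s/\epsilon^2)(1+n/(\kappa\epsilon^2))$ (Corollary 4.1).

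When many consumers see the same assortment, we add a second stage based on regret minimization. Something beyond fitting is required here: an exact fit can need more assortments than our estimator by a factor exceeding any fixed power of $\ln s$ (Theorem 4.2). The example comes from private information retrieval.

**Notation.** We write $[n]=\{1,\dots,n\}$, $S_n$ for the set of rankings of $[n]$, and $\mathbb 1(\cdot)$ for the indicator function. The position of item $i$ in the ranking $\sigma$ is $\sigma(i)$, and $\sigma[A]:=\arg\min_{i\in A}\sigma(i)$ is the choice of $\sigma$ from $A$. We use the total variation norm $\|x\|:=\frac12\sum_i|x_i|$. The letter $C$ denotes absolute constants that may change from line to line, and $c_a,C_a$ denote positive constants that depend only on $a$.

## 2 Data and Model

An assortment is a set $A\subseteq[n]$ that contains item 1, the no-buy option. For a distribution $\lambda$ on $S_n$, let $P_\lambda(A)\in\mathbb R^A$ be the vector of choice probabilities

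$$P_\lambda(i\mid A):=\sum_{\sigma\in S_n}\lambda(\sigma)\,\mathbb 1(\sigma[A]=i).$$

The firm draws assortments from a distribution $\mu$ on assortments of size at most $s\le n$. Since $\mu$ is its own display policy, the firm knows $\mu$ and can sample from it. We make no other assumption on $\mu$.

Consumers follow an unknown model $\lambda^*$. The firm draws $A_1,\dots,A_m$ independently from $\mu$ and shows each to $r$ independent consumers. This gives $K=mr$ observations $(i^k,A^k)$, $k\in[K]$, where $i^k$ is the item chosen from $A^k$. The error of a model $\lambda$ is

$$\operatorname{err}_\mu(\lambda):=\mathbb E_{A\sim\mu}\|P_\lambda(A)-P_{\lambda^*}(A)\|.$$

If all assortments have size $s$, this is $s/2$ times the population version of the mean absolute test error used in [15]. We study the minimax error

$$R:=\sup_\mu\ \inf_{\hat\lambda}\ \sup_{\lambda^*}\ \mathbb E\operatorname{err}_\mu(\hat\lambda),$$

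where $\hat\lambda$ ranges over randomized estimators whose output is supported on at most $T$ rankings. We will compare $R$ with

$$\rho:=\min\left\{1,\ \sqrt{\frac nm}+\Big(\frac{ns}{K}\Big)^{1/4}+\sqrt{\frac sT}\right\}.$$

As in [15], our algorithms access the set of rankings through the subproblem

$$\max_{\sigma\in S_n}\ \sum_j y^j_{\sigma[B_j]},\tag{1}$$

where the $B_j$ are assortments and $y^j\in\mathbb R^{B_j}$. Ties are broken by a fixed order on $S_n$.

## 3 Estimation at the Optimal Rate

Our upper bound holds for all values of the parameters. The proofs for this section are in Appendix A.

**Theorem 3.1.** *For every $\mu$ and $\lambda^*$, Algorithm 2 below returns a model $\hat\lambda$ with at most $T$ rankings and $\mathbb E\operatorname{err}_\mu(\hat\lambda)\le C\rho$. It solves (1) at most $2T$ times per displayed assortment.*

The estimator has two stages. The first removes sampling noise on the displayed assortments. The second carries the denoised probabilities over to new assortments.

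### 3.1 Fitting via the Frank-Wolfe Algorithm

The log-likelihood has infinite curvature constant [15, Proposition 3.1]. We therefore add $u:=1/s$ to both the observed and the predicted probabilities, and maximize the concave function

$$L(\lambda):=\frac1K\sum_{k=1}^K\sum_{i\in A^k}\big(\mathbb 1(i=i^k)+u\big)\ln\big(P_\lambda(i\mid A^k)+u\big).$$

Because both are shifted, $\lambda^*$ still maximizes the expectation of $L$.

> **Algorithm 1** (F-W algorithm for the shifted likelihood).
>
> Start from a fixed model $\lambda^1$. For $t=1,\dots,T$:
>
> 1. Solve (1) to find the ranking $\sigma^t$ that maximizes $\displaystyle\sum_k\frac{\mathbb 1(\sigma[A^k]=i^k)+u}{P_{\lambda^t}(\sigma[A^k]\mid A^k)+u}$.
> 2. Set $\lambda^{t+1}=(1-\gamma_t)\lambda^t+\gamma_t\delta_{\sigma^t}$, where $\gamma_t=2/(t+1)$ and $\delta_\sigma$ is the point mass at $\sigma$.
>
> Output $\lambda^{T+1}$.

Since $\gamma_1=1$, the output has at most $T$ rankings. The curvature of $L$ can be of order $s^2$, but a direct argument gives a rate linear in $s$.

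**Proposition 3.1.** *Algorithm 1 satisfies $\max_\lambda L(\lambda)-L(\lambda^{T+1})\le 8(s+1)/T$.*

**Theorem 3.2.** *Suppose that the pairs $(i^k,A^k)$ are independent, that $A^k$ has distribution $\mu_k$ and size at most $s$, and that $i^k$ is drawn from $P_{\lambda^*}(A^k)$. Let $\bar\mu=\frac1K\sum_k\mu_k$. Then Algorithm 1 satisfies*

$$\mathbb E\operatorname{err}_{\bar\mu}(\lambda^{T+1})\le C\Big(\sqrt{s/T}+(ns/K)^{1/4}\Big).$$

If $r=1$, we may take $\mu_k=\mu$. Algorithm 1 then attains error $C\rho$ by itself, with $T$ calls to (1) and no knowledge of $\mu$. If $r>1$, the pairs are independent only after conditioning on the assortments. The $\mu_k$ are then point masses, and the theorem controls the error on the displayed assortments.

### 3.2 Generalization via Regret Minimization

For probability vectors $p$ and $x$, we have $\|p-x\|=\max_y\langle y,p-x\rangle$ over binary vectors $y$. The dual approach of [15] minimizes regret over the dual variable and lets the rankings respond. We exchange these roles.

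> **Algorithm 2** (Perturbed leaders with denoised data).
>
> Let $F^0(\sigma)=0$ for all $\sigma$. For $t=1,\dots,m$:
>
> 1. Repeat the following $T$ times independently. Draw $B_1,\dots,B_{m-t}$ from $\mu$, draw each $g^j$ uniformly from $\{-2,2\}^{B_j}$, and solve (1) to maximize $F^{t-1}(\sigma)+\sum_j g^j_{\sigma[B_j]}$. Let $\nu^t$ be the empirical distribution of the $T$ maximizers.
> 2. Display $A_t$ and record $r$ choices. Run Algorithm 1 on the $tr$ observations collected so far, and let $p^t$ be the choice probabilities of its output on $A_t$.
> 3. Set $y^t_i=\mathbb 1\big(p^t_i>P_{\nu^t}(i\mid A_t)\big)$ and $F^t(\sigma)=F^{t-1}(\sigma)+y^t_{\sigma[A_t]}$.
>
> Output $\hat\lambda=\nu^\tau$ for a uniformly random $\tau\in[m]$.

The assortments $B_j$ are only simulated. They are never shown to consumers.

### 3.3 The Subproblem with Random Costs

Problem (1) is NP-hard (see [15, Section 3.3]), and we only count calls to it. Our statistical bounds depend on its value for random costs. A union bound over the $n!$ rankings would lose logarithmic factors. We avoid them through the following count, which reflects the standard description of the vertices of a Minkowski sum of simplices (see Postnikov [19]).

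**Lemma 3.1.** *For any assortments $B_1,\dots,B_j$ and any $\eta>0$, the number of distinct sequences $(\sigma[B_1],\dots,\sigma[B_j])$, $\sigma\in S_n$, is at most*

$$\binom{j+n-1}{n-1}\le(1+\eta)^j(1+1/\eta)^n.$$

**Proposition 3.2.** *Let $b\ge1$ and $K\ge nb$. Let $A^1,\dots,A^K$ be fixed assortments, and let $\xi^k\in\mathbb R^{A^k}$ be independent random vectors with $\mathbb E\xi^k_i=0$, $|\xi^k_i|\le b$ and $\mathbb E|\xi^k_i|\le1$ for all $k,i$. Then*

$$\mathbb E\max_{\sigma\in S_n}\sum_{k=1}^K\xi^k_{\sigma[A^k]}\le C\sqrt{nbK}.$$

We use this with $b=s$ for Algorithm 1 and with $b=1$ for Algorithm 2. This is why the number of observations grows with $s$ while the number of assortments does not.

## 4 Limits of Estimation

The proofs for this section are in Appendix B.

### 4.1 Lower Bound and the Critical Batch Size

**Theorem 4.1.** *For every integer $a\ge1$ there are $c_a,C_a>0$ such that $R\ge c_a\rho$ whenever $s\ge a+2$ and $\rho\ge C_an^{-a/2}$.*

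All three terms of $\rho$ come from one family of models, whose choice probabilities form a large cube.

**Proposition 4.1.** *Let $a,w,h,d$ be positive integers with $(a+1)w+h\le n$ and $d\le w^a$, and let $\beta=3^{-a}/\sqrt d$. There is a family $\mathcal E$ of $dw$ assortments of size $h+a+1$, each containing $[h]$, with the following property. For every $\theta\in\{\pm1\}^{[h]\times\mathcal E}$ there is a model $\lambda_\theta$ such that*

$$P_{\lambda_\theta}(i\mid A)=\frac{1+\beta\theta_{iA}}{2^{a+1}h}\qquad(i\in[h],\ A\in\mathcal E).$$

*Of the other items in $A$, there are $a$ whose probabilities are $2^{-1},\dots,2^{-a}$ for all $\theta$, and the last item receives the remaining mass.*

**Remark 4.1.** The bound $T\gtrsim s/\epsilon^2$ holds even if $\lambda^*$ is known. Taking $s=n$ shows that the $O(n/\epsilon^2)$ rankings of [10] are optimal up to a constant factor for polynomially small $\epsilon$, even for average error.

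**Remark 4.2.** For $s=a+2$, the threshold $n^{-a/2}$ has the right order. There are then at most $n^{a+1}$ assortments. With $r=1$ and $T$ unrestricted, the model nearest to the empirical frequencies has error $O(\sqrt{sn^{a+1}/K})=O(n^{a/2}\rho^2)$. This is $o(\rho)$ when $\rho=o(n^{-a/2})$.

We can now answer the question about batches.

**Corollary 4.1.** *Let $s\ge a+2$ and $C_an^{-a/2}\le\epsilon<c_a$. Suppose that each iteration brings $\kappa$ observations on independent assortments from $\mu$, and that the model held after $T$ iterations has at most $T$ rankings. Up to factors depending on $a$, the number of iterations necessary and sufficient for worst-case expected error $\epsilon$ is*

$$\frac{s}{\epsilon^2}\Big(1+\frac{n}{\kappa\epsilon^2}\Big).$$

*It is attained by restarting Algorithm 1 at powers of two, with one call to (1) per iteration.*

Below $\kappa\asymp n/\epsilon^2$, the number of iterations is inversely proportional to the batch size. Above it, further data can save only a constant factor. This has the shape of the diminishing returns reported in [15, Figure 4(b)]. The comparison is qualitative, since those experiments use a fixed pool of assortments and stop on training error.

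### 4.2 Best-Fitting Models

The framework of [15] minimizes a distance between predicted and observed probabilities on the displayed assortments. It is natural to hope that every minimizer attains the rate $\rho$, at least up to logarithmic factors. This fails even with noiseless data, and for every choice of distance.

**Theorem 4.2.** *For every integer $a\ge1$ there is $s_0$ such that the following holds whenever $s_0\le s\le n$. There are $\mu$ and $\lambda^*$ such that, for any $m\le n(\ln s)^a$ assortments $A_1,\dots,A_m$ in the support of $\mu$, some model $\lambda$ with at most $s$ rankings satisfies*

$$P_\lambda(A_j)=P_{\lambda^*}(A_j)\ \text{ for all }j\in[m],\qquad \operatorname{err}_\mu(\lambda)\ge2^{-4^a-2}.$$

With $m=\lfloor n(\ln s)^a\rfloor$ and large $r$ and $T$, Algorithm 2 has error $O((\ln s)^{-a/2})$ on the same instance. So the rate $\rho$ cannot be deduced from the quality of the fit alone. The theorem concerns the worst minimizer, and it does not say which minimizer a particular algorithm returns.

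## References

[1] N. Alon. Voting paradoxes and digraphs realizations. *Advances in Applied Mathematics*, 29(1):126–135, 2002.

[2] A. Aouad and A. Désir. Representing random utility choice models with neural networks. arXiv:2207.12877, 2022.

[3] A. Beimel, Y. Ishai, and E. Kushilevitz. General constructions for information-theoretic private information retrieval. *Journal of Computer and System Sciences*, 71(2):213–247, 2005.

[4] D. Bertsimas and V. Mišić. Data-driven assortment optimization. Technical report, 2015.

[5] A. Block, Y. Dagan, N. Golowich, and A. Rakhlin. Smoothed online learning is as easy as statistical learning. arXiv:2202.04690, 2022.

[6] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[7] G. Buzaglo and E. Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.

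[8] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, E. Tani, and A. Tomkins. Sketching intersection profiles: A simple proof and three applications. arXiv:2606.13182, 2026.

[9] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, and A. Tomkins. Approximating a RUM from distributions on $k$-slates. In *AISTATS*, 2023.

[10] F. Chierichetti, R. Kumar, and A. Tomkins. Light RUMs. In *ICML*, pages 1888–1897, 2021.

[11] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan. Private information retrieval. *Journal of the ACM*, 45(6):965–981, 1998.

[12] A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *Journal of Machine Learning Research*, 16:2377–2404, 2015.

[13] V. Farias, S. Jagabathula, and D. Shah. A nonparametric approach to modeling choice with limited data. *Management Science*, 59(2):305–322, 2013.

[14] N. Haghtalab, Y. Han, A. Shetty, and K. Yang. Oracle-efficient online learning for beyond worst-case adversaries. arXiv:2202.08549, 2022.

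[15] N. Ho-Nguyen and F. Kılınç-Karzan. Dynamic data-driven estimation of non-parametric choice models. arXiv:1702.05702, version of February 2018.

[16] G. Kalai. Learnability and rationality of choice. *Journal of Economic Theory*, 113(1):104–117, 2003.

[17] J. Q. Li and A. R. Barron. Mixture density estimation. In *NIPS*, 1999.

[18] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[19] A. Postnikov. Permutohedra, associahedra, and beyond. *International Mathematics Research Notices*, 2009(6):1026–1106, 2009.

[20] A. Rakhlin, D. Panchenko, and S. Mukherjee. Risk bounds for mixture density estimation. *ESAIM: Probability and Statistics*, 9:220–229, 2005.

[21] A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. In *NIPS*, 2012.

[22] S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

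[23] G. van Ryzin and G. Vulcano. A market discovery algorithm to estimate a general class of nonparametric choice models. *Management Science*, 61(2):281–300, 2015.

## A Proofs for Section 3

We use three standard facts [6, Chapters 2 and 11]. Here the $\varepsilon_k$ are independent uniform signs.

- *Bernstein's maximal inequality.* Suppose each of $N$ random variables is a sum of independent centered terms, bounded by $B$ in absolute value and with total variance at most $v$. Then their expected maximum is at most $\sqrt{2v\ln N}+\frac B3\ln N$.
- *Symmetrization.* For independent $X_k$, $\ \mathbb E\sup_f\sum_k(f(X_k)-\mathbb Ef(X_k))\le2\,\mathbb E\sup_f\sum_k\varepsilon_kf(X_k)$.
- *Contraction.* If $\varphi_k$ is $\omega_k$-Lipschitz and $\mathcal X\subset\mathbb R^K$ is bounded, then $\mathbb E\sup_{x\in\mathcal X}\sum_k\varepsilon_k\varphi_k(x_k)\le\mathbb E\sup_{x\in\mathcal X}\sum_k\varepsilon_k\omega_kx_k$.

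**Proof of Lemma 3.1.** Suppose that every item is chosen equally often by $\sigma$ and by $\sigma'$. Then $\sum_l\sigma(\sigma'[B_l])=\sum_l\sigma(\sigma[B_l])$. Each term on the left is at least the corresponding term on the right, so $\sigma'[B_l]=\sigma[B_l]$ for all $l$. The sequence is therefore determined by $n$ non-negative counts with sum $j$, which gives the binomial coefficient. This is the coefficient of $z^j$ in $(1-z)^{-n}$, so it is at most $z^{-j}(1-z)^{-n}$ for $0<z<1$. Take $z=1/(1+\eta)$. $\square$

**Proof of Proposition 3.2.** Write $Z_\sigma=\sum_k\xi^k_{\sigma[A^k]}$, and let $\operatorname{dist}(\sigma,\sigma')$ be the fraction of indices $k$ with $\sigma[A^k]\ne\sigma'[A^k]$.

*Packing.* We use Dudley's sampling argument. Suppose $N\ge2$ rankings have pairwise distances greater than $\delta\in(0,1]$. Sample $j=\lceil2\delta^{-1}\ln N\rceil$ indices independently. A given pair agrees on all of them with probability at most $N^{-2}$, so some sample separates all pairs. Lemma 3.1 with $\eta=\delta/8$ gives $\ln N\le\frac14\ln N+\frac18+n\ln(9/\delta)$. Hence $\ln N\le2n\ln(9/\delta)$.

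*Chaining.* Now put $\eta=\sqrt{nb/K}\le1$ and $M=\lceil\log_2(1/\eta)\rceil$. For $0\le l\le M$, let $\mathcal N_l$ be a maximal set of rankings with pairwise distances greater than $2^{-l}$. Let $\pi_l(\sigma)\in\mathcal N_l$ be within $2^{-l}$ of $\sigma$. Then $\ln|\mathcal N_l|\le5n(l+1)$. The set $\mathcal N_0$ is a singleton, so $\mathbb EZ_{\pi_0}=0$.

Each difference $Z_{\pi_l(\sigma)}-Z_{\pi_{l-1}(\sigma)}$ is a sum of at most $3\cdot2^{-l}K$ independent centered terms. Each term is bounded by $2b$ and has variance at most $4b$, because $\mathbb E(\xi^k_i)^2\le b$. There are at most $e^{10n(l+1)}$ such differences. Bernstein's inequality gives

$$\mathbb E\max_\sigma Z_{\pi_M(\sigma)}\le C\sum_{l=1}^M\Big(\sqrt{nbK(l+1)2^{-l}}+nb(l+1)\Big)\le C\sqrt{nbK}.$$

The last step uses $nb=\eta\sqrt{nbK}$ and $\eta(M+1)^2\le C$.

*Remainder.* Fix $\pi\in\mathcal N_M$. Let $v^k_i=1$ if $i=\pi[A^k]$, and $v^k_i=\frac12(|\xi^k_i|+|\xi^k_{\pi[A^k]}|)$ otherwise. Then $0\le v^k_i\le b$ and $\mathbb Ev^k_i\le1$. Since $2^x\le1+x$ on $[0,1]$, every $\sigma$ with $\operatorname{dist}(\sigma,\pi)\le\eta$ satisfies

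$$2^{(Z_\sigma-Z_\pi)/(2b)}\le\prod_{k:\,\sigma[A^k]\ne\pi[A^k]}\Big(1+\frac{v^k_{\sigma[A^k]}}b\Big)\le\Big(1+\frac1b\Big)^{-(1-\eta)K}\prod_{k=1}^K\Big(1+\frac{v^k_{\sigma[A^k]}}b\Big).$$

Expand the last product as $\sum_{J\subseteq[K]}b^{-|J|}\prod_{k\in J}v^k_{\sigma[A^k]}$. For each $J$, bound the maximum over $\sigma$ by the sum over the distinct sequences $(\sigma[A^k])_{k\in J}$. By independence, each product in that sum has expectation at most 1. Lemma 3.1 now gives

$$\mathbb E\max_{\sigma:\,\operatorname{dist}(\sigma,\pi)\le\eta}2^{(Z_\sigma-Z_\pi)/(2b)}\le\Big(1+\frac1\eta\Big)^n\frac{(1+(1+\eta)/b)^K}{(1+1/b)^{(1-\eta)K}}\le\Big(1+\frac1\eta\Big)^ne^{2\eta K/b}.$$

Sum over $\pi\in\mathcal N_M$ and apply Jensen's inequality. As $2^{-M}\le\eta$ and $\eta K=\sqrt{nbK}$,

$$\mathbb E\max_\sigma(Z_\sigma-Z_{\pi_M(\sigma)})\le\frac{2b}{\ln2}\Big(5n(M+1)+n\ln(1+1/\eta)+\frac{2\eta K}b\Big)\le C\sqrt{nbK}.\qquad\square$$

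**Proof of Proposition 3.1.** The weights $(\mathbb 1(i=i^k)+u)/K$ in $L$ have total $W\le2$. Let $\langle\cdot\rangle$ denote the average over pairs $(k,i)$ with respect to the normalized weights. Put $b=s+1$ and

$$h_t=\frac{\max L-L(\lambda^t)}{W},\qquad Q_\lambda(k,i)=\frac{P_\lambda(i\mid A^k)+u}{P_{\lambda^t}(i\mid A^k)+u}\in(0,b].$$

For a maximizer $\lambda$ of $L$ we have $h_t=\langle\ln Q_\lambda\rangle\le\ln b$. The ranking $\sigma^t$ maximizes the affine function $\lambda\mapsto\langle Q_\lambda\rangle$. So $Q:=Q_{\delta_{\sigma^t}}$ satisfies $\langle Q\rangle\ge e^{h_t}$ by Jensen's inequality.

For $t\ge2$ let $\alpha=\gamma_t/(1-\gamma_t)=2/(t-1)$. Using $x/(1+x)\le\ln(1+x)\le x$, we get

$$h_t-h_{t+1}=\langle\ln(1+\alpha Q)\rangle-\ln(1+\alpha)\ge\frac{\alpha e^{h_t}}{1+\alpha b}-\alpha.$$

Thus $h_{t+1}\le\psi(h_t)$, where $\psi(h)=h+\alpha-\alpha e^h/(1+\alpha b)$. The function $\psi$ is increasing while $e^h\le b+1/\alpha$.

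We claim that $h_t\le H_t:=\ln(1+4b/(t-1))$ for all $t\ge2$. For $t\le5$ this follows from $h_t\le\ln b$. For $t\ge5$ we have $\alpha\le\frac12$, so $e^{H_t}=1+2\alpha b\le b+1/\alpha$. By induction,

$$h_{t+1}\le\psi(H_t)=H_t-\frac{4b}{(t-1)(t-1+2b)}\le H_t-\int_{t-1}^t\frac{4b\,dx}{x(x+4b)}=H_{t+1}.$$

Hence $Wh_{T+1}\le8b/T$. $\square$

**Proof of Theorem 3.2.** We may assume $K\ge ns$, since the error is at most 1. As is usual for convex likelihood models [22], we compare $\lambda^*$ with a midpoint. Define

$$\varphi_\lambda(i,A)=\ln\frac{P_{(\lambda+\lambda^*)/2}(i\mid A)+u}{P_{\lambda^*}(i\mid A)+u},\qquad f_\lambda(i,A)=\varphi_\lambda(i,A)+u\sum_{i'\in A}\varphi_\lambda(i',A).$$

For $\lambda=\lambda^{T+1}$, concavity of $L$ and Proposition 3.1 give

$$\frac1K\sum_kf_\lambda(i^k,A^k)=L\Big(\frac{\lambda+\lambda^*}2\Big)-L(\lambda^*)\ge-\frac{4(s+1)}T.$$

For fixed $\lambda$, apply Pinsker's inequality to two measures on $A$ of equal mass $1+u|A|\le2$. This gives

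$$\mathbb E[f_\lambda(i^k,A^k)\mid A^k=A]=\sum_{i\in A}\big(P_{\lambda^*}(i\mid A)+u\big)\varphi_\lambda(i,A)\le-\tfrac14\|P_\lambda(A)-P_{\lambda^*}(A)\|^2.$$

So $\frac1K\sum_k\mathbb Ef_\lambda(i^k,A^k)\le-\frac14\operatorname{err}_{\bar\mu}(\lambda)^2$ for every $\lambda$. Combining the two bounds and symmetrizing,

$$\tfrac14\,\mathbb E\big[\operatorname{err}_{\bar\mu}(\lambda^{T+1})^2\big]\le\frac{4(s+1)}T+\frac2K\,\mathbb E\sup_\lambda\sum_k\varepsilon_kf_\lambda(i^k,A^k).\tag{2}$$

Condition on the assortments. Independently for each $k$, let $\tilde\imath^k$ equal each item of $A^k$ with probability $u$, and otherwise a null symbol at which $\varphi_\lambda=0$. The second term of $f_\lambda$ is the mean of $\varphi_\lambda(\tilde\imath^k,A^k)$. By Jensen's inequality, the expected supremum in (2) is at most the sum of

$$\mathbb E\sup_\lambda\sum_k\varepsilon_k\varphi_\lambda(\iota^k,A^k)$$

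over the two cases $\iota^k=i^k$ and $\iota^k=\tilde\imath^k$.

As a function of $P_\lambda(i\mid A)$, the quantity $\varphi_\lambda(i,A)$ is Lipschitz with constant $1/(P_{\lambda^*}(i\mid A)+u)$. After contraction the supremum is linear in $\lambda$, so it is attained at a ranking. Each case is therefore bounded by

$$\mathbb E\max_\sigma\sum_k\xi^k_{\sigma[A^k]},\qquad\text{where}\quad\xi^k_i=\frac{\varepsilon_k\mathbb 1(\iota^k=i)}{P_{\lambda^*}(i\mid A^k)+u}.$$

In both cases $\xi^k_i$ is centered, $|\xi^k_i|\le s$ and $\mathbb E|\xi^k_i|\le1$. Proposition 3.2 bounds the right side of (2) by $C(s/T+\sqrt{ns/K})$. Taking square roots finishes the proof. $\square$

**Proof of Theorem 3.1.** The support size and the number of calls follow from the description of Algorithm 2. For the error, we may assume $m\ge n$.

Let $G_j$ denote an independent copy of the perturbation in Step 1, formed with $j$ assortments. Put $\Phi_j(F)=\mathbb E_{G_j}\max_\sigma(F+G_j)(\sigma)$. Let $\bar\nu^t$ be the distribution, given $F^{t-1}$, of the maximizer of $F^{t-1}+G_{m-t}$. Write

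$$x^t=P_{\nu^t}(A_t),\qquad\bar x^t=P_{\bar\nu^t}(A_t),\qquad q^t=P_{\lambda^*}(A_t).$$

*Regret.* Fix $F^{t-1}$, $A_t$ and $G_{m-t}$. For $i\in A_t$, let $V_i$ be the maximum of $F^{t-1}+G_{m-t}$ over rankings with $\sigma[A_t]=i$. Let $i^*$ be the choice of the overall maximizer, and let $g$ be uniform on $\{-2,2\}^{A_t}$. We claim that every binary vector $y$ satisfies

$$\max_i(V_i+y_i)\le y_{i^*}+\mathbb E_g\max_i(V_i+g_i).\tag{3}$$

This is clear if $|A_t|=1$. Otherwise let $i'$ maximize $V_i$ over $i\ne i^*$, and put $\Delta=V_{i^*}-V_{i'}\ge0$. The left side of (3) is at most $V_{i^*}+y_{i^*}+(1-\Delta)_+$. On the other hand, $g_{i'}-g_{i^*}=4$ with probability $\frac14$, so

$$\mathbb E_g\max_i(V_i+g_i)\ge V_{i^*}+\mathbb E_g(g_{i'}-g_{i^*}-\Delta)_+\ge V_{i^*}+\tfrac14(4-\Delta)_+.$$

This proves (3).

Take $y=y^t$ in (3), which does not depend on the copy $G_{m-t}$, and take expectations. The assortment $A_t$ has distribution $\mu$ and is independent of $F^{t-1}$. The pair $(A_t,g)$ therefore acts as one more term of the perturbation, and

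$$\mathbb E\Phi_{m-t}(F^t)\le\mathbb E\langle y^t,\bar x^t\rangle+\mathbb E\Phi_{m-t+1}(F^{t-1}).$$

Sum over $t$, and note that $\Phi_0(F^m)\ge\sum_\sigma\lambda^*(\sigma)F^m(\sigma)=\sum_t\langle y^t,q^t\rangle$. Proposition 3.2 with $b=1$ gives

$$\sum_{t=1}^m\mathbb E\langle y^t,q^t-\bar x^t\rangle\le\Phi_m(0)\le C\sqrt{nm}.\tag{4}$$

*Denoising.* The first $t$ assortments, together with their observations, are i.i.d., and Algorithm 1 ignores the order of its data. So its expected error on $A_t$ equals its expected average error on $A_1,\dots,A_t$. Theorem 3.2, applied conditionally on these assortments, gives

$$\mathbb E\|p^t-q^t\|\le C\Big(\sqrt{s/T}+\big(ns/(tr)\big)^{1/4}\Big).\tag{5}$$

*Sampling.* Given $F^{t-1}$ and $A_t$, the vector $x^t$ is the empirical distribution of $T$ independent draws from $\bar x^t$. Hence

$$\mathbb E\|x^t-\bar x^t\|\le\tfrac12\,\mathbb E\sum_i\sqrt{\bar x^t_i/T}\le\tfrac12\sqrt{s/T}.\tag{6}$$

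By the choice of $y^t$ we have $\|p^t-x^t\|=\langle y^t,p^t-x^t\rangle$. The triangle inequality then yields

$$\|x^t-q^t\|\le\langle y^t,q^t-\bar x^t\rangle+2\|p^t-q^t\|+\|x^t-\bar x^t\|.$$

Since $A_t$ is independent of $\nu^t$, the left side has expectation $\mathbb E\operatorname{err}_\mu(\nu^t)$. Average over $t$, and use (4)–(6) with $\frac1m\sum_{t\le m}t^{-1/4}\le\frac43m^{-1/4}$. $\square$

## B Proofs for Section 4

Both constructions place a random set of blocking items above a designated item, a device also used for sketching lower bounds [8]. Realizing arbitrary signs with a bias of order $d^{-1/2}$ is in the spirit of Alon's theorem on majority tournaments [1].

**Proof of Proposition 4.1.** Take disjoint sets $W_0,\dots,W_a\subseteq[n]\setminus[h]$ of size $w$. Let $\mathcal I$ consist of $d$ distinct sets, each formed by one item from each of $W_1,\dots,W_a$. Put

$$\mathcal E=\{[h]\cup I\cup\{v\}:I\in\mathcal I,\ v\in W_0\}.$$

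Let $X$ be a uniform sign vector indexed by $W_1\cup\dots\cup W_a$, and write $\chi_I=\prod_{j\in I}X_j$.

We first show that for each $\zeta\in\{\pm1\}^{\mathcal I}$ there is a function $f_\zeta(X)\in[-1,1]$ with

$$\mathbb E[f_\zeta\chi_I]=\beta\zeta_I,\qquad\mathbb E[f_\zeta\chi_U]=0\qquad(I\in\mathcal I,\ U\subsetneq I).\tag{7}$$

Bonami's lemma [18, Chapter 9] states that $\mathbb EY^4\le9^a(\mathbb EY^2)^2$ for a polynomial $Y$ of degree at most $a$ in independent uniform signs. With Hölder's inequality, this gives $\mathbb E|Y|\ge3^{-a}(\mathbb EY^2)^{1/2}$. So for $Y=\sum_{I\in\mathcal I}c_I\chi_I$,

$$\Big|\beta\sum_Ic_I\zeta_I\Big|\le3^{-a}\Big(\sum_Ic_I^2\Big)^{1/2}\le\mathbb E|Y|.$$

By the Hahn–Banach theorem, some $f_\zeta$ with values in $[-1,1]$ satisfies the first condition in (7). Now replace $f_\zeta$ by its odd part in the variables of $W_1$, then in those of $W_2$, and so on. This preserves the bound and the first condition. It enforces the second, since $U$ misses one of the sets $W_1,\dots,W_a$.

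To draw a ranking from $\lambda_\theta$, draw $X$ and an independent uniform $i\in[h]$. For each $v\in W_0$, draw a sign $X_v$ with conditional mean $f_\zeta(X)$, where $\zeta_I=\theta_{i,[h]\cup I\cup\{v\}}$. Rank first the items with sign $-1$, taking the sets in the order $W_1,\dots,W_a,W_0$. Rank $i$ next, and then all other items.

On $A=[h]\cup I\cup\{v\}$, the item of $I\cap W_l$ is chosen with probability $2^{-l}$. By (7), item $i\in[h]$ is chosen with probability

$$\frac1h\,\mathbb E\Big[\frac{1+f_\zeta(X)}2\prod_{j\in I}\frac{1+X_j}2\Big]=\frac{1+\beta\theta_{iA}}{2^{a+1}h}.\qquad\square$$

**Proof of Theorem 4.1.** Since $\rho\le1$, a large $C_a$ ensures $n\ge2a+2$. Set

$$w=\Big\lfloor\frac n{2a+2}\Big\rfloor,\qquad h=\min\{s-a-1,\lceil n/2\rceil\},\qquad d=\left\lceil\min\Big\{\frac{2m}w,\ \sqrt{\frac K{hw}},\ \frac{17nT}{hw}\Big\}\right\rceil.$$

Then $w\ge n/(4a+4)$ and $h\ge s/(a+2)$. One of the three terms defining $\rho$ is at least $\rho/3$, so $d\le C_a'/\rho^2$ for some $C_a'$ depending only on $a$. For $C_a$ large, this gives $d\le w^a$.

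Apply Proposition 4.1. Let $\mu$ be uniform on $\mathcal E$, and let $\lambda^*=\lambda_\theta$ for a uniformly random $\theta$. The vector $\theta$ has $N=hdw$ coordinates. Given an estimate $\hat\lambda$, put $\hat\theta_{iA}=1$ if $P_{\hat\lambda}(i\mid A)\ge2^{-a-1}/h$, and $\hat\theta_{iA}=-1$ otherwise. If $H$ is the fraction of coordinates where $\hat\theta$ and $\theta$ differ, then

$$\operatorname{err}_\mu(\hat\lambda)\ge2^{-a-2}\beta H.$$

Since $\beta\ge3^{-a}\rho/\sqrt{C_a'}$, it suffices to prove $\mathbb EH\ge\frac18$. By the choice of $d$, one of the following cases holds. The first two use Assouad's method.

*Case 1: $dw\ge2m$.* Each $A\in\mathcal E$ is never displayed with probability at least $\frac12$. On this event the data are independent of $\theta_{iA}$. Hence $\mathbb EH\ge\frac14$.

*Case 2: $K\le hwd^2$.* Flipping $\theta_{iA}$ changes two choice probabilities on $A$, and none on the other assortments of $\mathcal E$. Both change by $2^{-a}\beta/h$, and both are at least $2^{-a}/(3h)$ because $\beta\le\frac13$. The $\chi^2$-divergence between the two choice distributions is thus at most $6\cdot2^{-a}\beta^2/h\le1/(3dh)$.

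The expected number of observations on $A$ is $K/(dw)$. So the Kullback–Leibler divergence between the two distributions of the data is at most $K/(3hwd^2)\le\frac13$. By Pinsker's inequality their total variation distance is below $\frac12$. Each sign is therefore guessed wrongly with probability at least $\frac14$.

*Case 3: $N\ge17nT$.* Whether a ranking chooses $i\in[h]$ from $A\in\mathcal E$ depends only on its best item in $[h]$ and on the set of items above that one. There are at most $h2^{n-h}\le2^n$ such types.

Fix a list of $T$ types. Since the weights sum to one, $\hat\theta$ is then the sign vector of $N$ linear forms in the $T$ weights. Halfspaces through the origin in $\mathbb R^T$ have VC dimension $T$, so Sauer's lemma allows at most $(N+1)^T$ sign vectors. Also $N+1\le2^n$, because the sets $\{i\}\cup(A\setminus[h])$ are distinct and non-empty.

Models with at most $T$ rankings therefore produce at most $4^{nT}$ vectors $\hat\theta$ in all. By Hoeffding's inequality, the probability that any of them differs from $\theta$ in at most $N/4$ coordinates is at most $4^{nT}e^{-N/8}\le\frac12$. Hence $\mathbb EH\ge\frac18$. $\square$

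**Proof of Corollary 4.1.** Here $m=K=\kappa T$, and we may assume $c_a\le1$. If the error is at most $\epsilon$, then Theorem 4.1 gives either $\rho<C_an^{-a/2}\le\epsilon$ or $\rho\le\epsilon/c_a$. In both cases $\rho\le\epsilon/c_a<1$. This forces $T\ge c_a^2s/\epsilon^2$ and $\kappa T\ge c_a^4ns/\epsilon^4$.

For the upper bound, use iterations $2^l,\dots,2^{l+1}-1$ to perform $2^l$ steps of Algorithm 1 on the first $2^l$ batches. Always report the last completed run. After $T$ iterations, that run has used between $T/4$ and $T$ steps and batches. By Theorem 3.2, its expected error is at most $C\big(\sqrt{s/T}+(ns/(\kappa T))^{1/4}\big)$. $\square$

**Proof of Theorem 4.2.** Let $d=2a+1$, $\mathcal U=\{U\subseteq[d]:|U|\le a\}$ and $b=|\mathcal U|=4^a$. Put

$$\ell=\Big\lfloor\frac{\log_2s}{2d}\Big\rfloor,\qquad\mathcal Z=(\mathbb F_2^\ell)^d,\qquad h=|\mathcal Z|\le\sqrt s,\qquad g=\Big\lfloor\frac n{2b\ell^a}\Big\rfloor.$$

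For $J=(j_1,\dots,j_d)\in[\ell]^d$ and $U\subseteq[d]$, define $e_{J,U}\in\mathcal Z$ as follows. Its $l$-th block is the $j_l$-th unit vector if $l\in U$, and zero otherwise. We call $U$ the type of this vector. The set $\mathcal B=\{e_{J,U}:J\in[\ell]^d,\ U\in\mathcal U\}$ has at most $b\ell^a$ elements.

*Items and assortments.* We use the no-buy option and two other kinds of items:

- a *blocker* $(c,e)$ for each $c\in[g]$ and $e\in\mathcal B$;
- a *pair item* for each unordered pair $\{z,z+e_{J,[d]}\}$ with $z\in\mathcal Z$ and $J\in[\ell]^d$.

The assortment $A_{c,J}$ consists of the no-buy option, the $h/2$ pair items belonging to $J$, and the $b$ blockers $(c,e_{J,U})$ with $U\in\mathcal U$. Let $\mu$ be uniform on these assortments.

There are at most $n/2$ blockers and exactly $\ell^dh/2$ pair items. So for large $s_0$ we use at most $n$ items, each assortment has size at most $s$, and $g\ge1$. Moreover, the number of assortments is

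$$g\ell^d\ge\frac{n\ell^{a+1}}{4b}\ge2n(\ln s)^a.\tag{8}$$

*Models.* For $y\in\mathbb F_2^{[g]\times[\ell]^d}$, define over $\mathbb F_2$

$$f_c(z)=\sum_Jy_{c,J}\prod_{l=1}^dz_{l,j_l},\qquad Q_{c,J}(z)=\sum_{U\in\mathcal U}f_c(z+e_{J,U}).$$

The sets in $\mathcal U$ and their complements list every subset of $[d]$ once. Since $f_c$ is linear in each block,

$$Q_{c,J}(z)+Q_{c,J}(z+e_{J,[d]})=\sum_{U\subseteq[d]}f_c(z+e_{J,U})=y_{c,J}.\tag{9}$$

For $a=1$, this is the identity behind the two-server retrieval scheme of Chor et al. [11]. See Beimel et al. [3] for schemes of higher degree.

To draw a ranking from the model $\lambda_y$, choose $z\in\mathcal Z$ uniformly. Independently choose $\omega\in\mathbb F_2^{\mathcal U}$ uniformly subject to $\sum_U\omega_U=0$. Call a blocker $(c,e)$ of type $U$ *raised* if $f_c(z+e)+\omega_U=1$. Rank the raised blockers first, sorted by a fixed order of the types. Rank next the pair items containing $z$, and then all other items, breaking the remaining ties in a fixed way. The model has at most $h2^{b-1}$ rankings, which is at most $s$ for large $s_0$.

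*Choice probabilities.* Fix $A_{c,J}$ and condition on $z$. The indicators of its raised blockers are uniform among the vectors in $\mathbb F_2^b$ with sum $Q_{c,J}(z)$. For $k<b$, the $k$-th blocker is therefore chosen with probability $2^{-k}$. With the remaining probability $2^{1-b}$, the consumer chooses the last blocker if $Q_{c,J}(z)=1$, and the pair item containing $z$ if $Q_{c,J}(z)=0$. Hence

$$P_{\lambda_y}(\{z,z'\}\mid A_{c,J})=\frac{2^{1-b}}h\Big(\mathbb 1(Q_{c,J}(z)=0)+\mathbb 1(Q_{c,J}(z')=0)\Big).$$

If $y_{c,J}=1$, then (9) makes the sum of indicators equal to 1 for every pair. The whole vector $P_{\lambda_y}(A_{c,J})$ is then independent of the other entries of $y$. If $y_{c,J}=0$, the sum is 0 or 2 for every pair. The total variation distance from the previous vector is then at least

$$\frac12\cdot\frac h2\cdot\frac{2^{1-b}}h=2^{-b-1}.$$

Let $\lambda^*$ be the model for which all entries of $y$ equal 1. Given $A_1,\dots,A_m$, set $y_{c,J}=1$ exactly when $A_{c,J}$ is among them. Then $\lambda_y$ agrees with $\lambda^*$ on every $A_j$. By (8), at least half of the assortments are not among them, so $\operatorname{err}_\mu(\lambda_y)\ge2^{-b-2}$. $\square$
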